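\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{The Discount Functions that Guarantee an Open-Loop Equilibrium in Time-Inconsistent LQ Problems for Jump Diffusions with Bounded Drift Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats convex linear quadratic problems on a finite horizon, driven by a Brownian motion and a Poisson random measure, with a continuous positive discount function $h$. The control acts on the drift and takes its values in a compact convex set. We find all pairs of a discount function and a noise for which every such problem has an open-loop Nash equilibrium adapted to the noise. Apart from exponential discounting and the absence of noise, there is one case: $h$ is an exponential polynomial and the noise is compound Poisson with an atomless jump law. Thus, under hyperbolic discounting, every nontrivial noise admits a uniformly convex problem without equilibrium. We also determine what public randomization can repair. Each problem has an equilibrium in some enlarged filtration. For non-exponential $h$, one countably generated filtration serves all problems if and only if there is no Brownian motion and the L\'evy measure is finite.
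\end{abstract}

\textbf{Key words}: Time inconsistency, Hyperbolic discounting, Linear quadratic control, Open-loop equilibrium, Jump diffusion, Public randomization.

\section{Introduction}

Non-exponential discounting is the classical source of time inconsistency, and the open-loop Nash equilibrium is a standard replacement for the optimal control in its presence. Maximum principles describe these equilibria by a flow of forward-backward stochastic differential equations, but they do not say whether the flow has a solution. We study this question for the $n$-dimensional system
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(s)&=\{A(s)X(s)+B(s)u(s)+b(s)\}\,ds+\sum_{j=1}^d\{C_j(s)X(s)+\sigma_j(s)\}\,dW^j(s)\\
&\quad+\int_Z\{E(s,z)X(s-)+c(s,z)\}\,\tilde N(ds,dz),\qquad s\in[0,T],\\
X(0)&=x_0,
\end{aligned}\right.
\end{equation}
where the Poisson measure $N$ has L\'evy measure $\theta$. The controller who finds the state $\xi$ at time $t$ evaluates a control by
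\begin{equation}\label{cost}
\begin{aligned}
J(t,\xi,u)=\frac12\E^t\Big[&\int_t^Th(s-t)\big(\langle Q(s)X(s),X(s)\rangle+\langle R(s)u(s),u(s)\rangle\big)ds\\
&+h(T-t)\langle GX(T),X(T)\rangle\Big].
\end{aligned}
\end{equation}

The control takes its values in a compact convex set, the weight $R$ is positive definite, and the cost is convex. Nothing can explode, and the analogous hypotheses give an equilibrium in a static game. Here the answer depends on $h$ and on the noise, as the following table shows. We call $h$ \emph{quasi-exponential} if it is an exponential polynomial.

\begin{center}
\begin{tabular}{l|ccc}
 & exponential $h$ & other quasi-exponential $h$ & all other $h$\\ \hline
$d=0$, $\theta=0$ & N & N & N\\
$d=0$, $\theta\neq0$ finite, atomless & N & N & L\\
$d=0$, $\theta$ finite with an atom & N & L & L\\
$d\ge1$ or $\theta$ infinite & N & P & P
\end{tabular}
\end{center}
The letter N means that every problem has an equilibrium in the natural filtration. The letter L means that this is false, but that one public lottery drawn at each jump suffices for all problems. The letter P means that each problem has an equilibrium in an enlarged filtration of its own, while every countably generated filtration fails for some problem. Hyperbolic discounting belongs to the last column.

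The game between successive selves goes back to Strotz \cite{St}. Its continuous-time formulation by spike variations is due to Ekeland and Lazrak \cite{EL} and Ekeland and Pirvu \cite{EP}. Hu, Jin and Zhou \cite{HJZ1,HJZ2} introduced open-loop equilibria for LQ problems and obtained existence and uniqueness results for a scalar state. Yong \cite{Y} treated general discounting by Riccati systems. Alia, Chighoub and Sohail \cite{ACS}, whose paper is our starting point, combined general discounting with jumps and derived the maximum principle. They left the solvability of their Riccati system open for $n>1$. Hu, Huang and Li \cite{HHL} characterized equilibria under convex control constraints and solved a scalar mean-variance problem. For general flows driven by a Brownian motion, Hamaguchi \cite{Ha} proved solvability on short horizons.

The closest existence results come from game theory. In discrete time, Harris, Reny and Robson \cite{HRR} showed that subgame perfect equilibria may need public randomization, and He and Sun \cite{HS} showed that atomless moves of Nature can replace it. The role of atoms in the table is the counterpart of these results. Khan, Rath and Sun \cite{KRS} showed that atomless information need not yield pure equilibria when there is a continuum of actions. Carmona, Delarue and Lacker \cite{CDL} distinguished weak from strong equilibria in mean field games with common noise.

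Our main purpose is to identify the role of the discount function. We show that \emph{any} non-exponential $h$ lets a convex LQ problem reproduce a large class of nonlinear fixed point equations. If $h$ is not quasi-exponential, the early selves can in addition impose infinitely many independent conditions on the later ones, and then atomless jumps no longer help. With Brownian noise or infinitely many jumps, the selves can demand a lottery at any prescribed instant, so no countably generated device is enough. The counterexamples have degenerate additive noise and specially chosen time-dependent coefficients, and we do not claim that they are generic. We do not treat the unconstrained Riccati system of \cite{ACS}, and our existence theorems do not cover controls in the noise coefficients.

Section 2 describes the model. Section 3 states the main results (Theorems \ref{main} and \ref{random}) and constructs randomized equilibria. Section 4 treats compound Poisson noise, Section 5 builds the problems without equilibrium, and Section 6 gives applications. Four auxiliary proofs are collected in the Appendix.

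\section{Problem setting}

Let $d\ge0$, let $Z\subset\R\setminus\{0\}$ be a Borel set, and let $\theta$ be a measure on $Z$ with $\int_Z1\wedge z^2\,\theta(dz)<\infty$. The \emph{noise} is a $d$-dimensional Brownian motion $W$ together with an independent Poisson measure $N$ of intensity $ds\,\theta(dz)$. We write $\tilde N$ for the compensated measure.

A \emph{basis} is a probability space with a filtration $(\G_t)_{t\ge0}$ satisfying the usual conditions, such that the noise is adapted and its increments after $t$ are independent of $\G_t$. The basis is \emph{separable} if each $\G_t$ is countably generated up to null sets. The \emph{natural basis} carries the augmented filtration $(\mathcal F_t)$ of the noise, and it is separable. Any further information in $\G_t$ is public randomization.

\subsection{Notations}

\begin{itemize}
\item $\E^t=\E[\,\cdot\mid\G_t]$, and $\lambda=\theta(Z)$.
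\item A \emph{discount function} is a continuous $h:[0,\infty)\to(0,\infty)$ with $h(0)=1$. It is \emph{exponential} if $h(\tau)=e^{-\rho\tau}$ for some $\rho\in\R$. It is \emph{quasi-exponential} if it is a finite linear combination of functions $\tau^ke^{\alpha\tau}$, with $k\in\mathbb N$ and $\alpha\in\mathbb C$.
\item $\Pi(x)=\min(x^+,1)$, applied to vectors coordinatewise, and $\sat(x)=\Pi(x)-\Pi(-x)$. Note that $\Pi(x)+\Pi(-x)=|x|\wedge1$.
\end{itemize}

We use four classical theorems.
\begin{itemize}
\item \emph{Minimax} \cite{Fan}. If $F(\mu,v)$ is concave and upper semicontinuous in $\mu$ on a compact convex set, and convex in $v$ on a convex set, then $\max_\mu\inf_vF=\inf_v\max_\mu F$.
\item \emph{Kakutani--Fan--Glicksberg} \cite{AB}. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if its graph is closed and its values are nonempty and convex.
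\item \emph{Measurable selection} (Jankov--von Neumann \cite{Ke}). A Borel subset of a product of two Polish spaces has a universally measurable selection on its projection.
\item \emph{Lyapunov--Aumann} \cite{Au}. On a finite atomless measure space, a measurable, integrably bounded correspondence with compact values in $\R^k$ has the same set of integrals of selections as its convex hull.
\end{itemize}

\subsection{Problem statement}

Fix the noise and a discount function $h$. A \emph{problem} is a choice of $n,m,T,x_0$, of a set $U\subset\R^m$ and of the coefficients in \eqref{state}--\eqref{cost}. On a given basis, a control is \emph{admissible} if it is progressively measurable with values in $U$. We use the following assumptions.

\begin{enumerate}
\item[\textbf{(H1)}] The coefficients are deterministic and continuous, and $|E(s,z)|+|c(s,z)|\le\ell(z)$ for some $\ell\in L^2(\theta)$. The matrices $Q(s),R(s),G$ are symmetric and $R(s)>0$. The set $U$ is nonempty, compact and convex.
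\item[\textbf{(H2)}] The functional $J(t,\xi,\cdot)$ is convex for every $(t,\xi)$.
\end{enumerate}

The cost is \emph{uniformly convex} if the part of $J(t,\xi,u)$ that is quadratic in $u$ dominates a fixed positive multiple of $\E^t\int_t^T|u|^2ds$. Under (H1) this holds whenever $Q\ge0$ and $G\ge0$.

\section{Characterization and existence of equilibrium strategies}

We use the spike variations of \cite{HHL}, which respect the constraint. Given admissible controls $\hat u$ and $v$, let $u^{t,\varepsilon}$ equal $v$ on $[t,t+\varepsilon)$ and $\hat u$ elsewhere.

\begin{definition}
An admissible control $\hat u$ with state $\hat X$ is an \emph{(open-loop Nash) equilibrium} if, for every $t\in[0,T)$, every admissible $v$ and every sequence $\varepsilon_k\downarrow0$,
\[
\liminf_{k\to\infty}\frac{J(t,\hat X(t),u^{t,\varepsilon_k})-J(t,\hat X(t),\hat u)}{\varepsilon_k}\ge0\quad\text{a.s.}
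\]
\end{definition}

\subsection{The flow of adjoint equations}

Let $\Phi(s,r)$, $s\ge r$, be a jointly measurable version of the matrix solution of \eqref{state} with $u,b,\sigma_j,c$ set to zero and $\Phi(r,r)=I$. It is independent of $\G_r$ and bounded in $L^2$. By the stochastic Fubini theorem, the state of a control $u$ is, on every basis,
\begin{equation}\label{voc}
X^u(s)=X^0(s)+\int_0^s\Phi(s,r)B(r)u(r)\,dr .
\end{equation}
Put
\begin{equation}\label{Xi}
\Xi^u(t)=B(t)^\top\Big(\int_t^Th(s-t)\Phi(s,t)^\top Q(s)X^u(s)\,ds+h(T-t)\Phi(T,t)^\top GX^u(T)\Big).
\end{equation}
In the present model, the adjoint equation of \cite{ACS} for player $t$ is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp(s;t)&=-\Big\{A^\top p+\sum_jC_j^\top q_j+\int_ZE^\top r\,\theta(dz)-h(s-t)QX^u\Big\}ds\\
&\quad+\sum_jq_j\,dW^j+\int_Zr\,\tilde N(ds,dz),\\
p(T;t)&=-h(T-t)GX^u(T).
\end{aligned}\right.
\end{equation}
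For any square integrable solution, It\^o's formula applied to $\Phi(s,t)^\top p(s;t)$ gives $-B(t)^\top p(t;t)=\E^t\Xi^u(t)$. The next lemma is the form of the maximum principle of \cite{ACS,HHL} that we need. Its proof is in Appendix A.1.

\begin{lemma}\label{mp}
Let (H1) hold. On any basis, an admissible control $u$ is an equilibrium if and only if
\begin{equation}\label{foc}
u(t)=\operatorname*{argmin}_{v\in U}\Big\{\tfrac12\langle R(t)v,v\rangle+\langle\E^t\Xi^u(t),v\rangle\Big\}\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
\end{lemma}

Condition \eqref{foc} says that $\langle R(t)u(t)+\E^t\Xi^u(t),v-u(t)\rangle\ge0$ for all $v\in U$.

\subsection{The existence theorems}

In both theorems the noise and $h$ are fixed, while the dimensions, the horizon and all other data of the problem are arbitrary.

\begin{theorem}\label{main}
Every problem satisfying (H1)--(H2) has an equilibrium on the natural basis if and only if one of the following holds:
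\begin{enumerate}
\item[(a)] $h$ is exponential;
\item[(b)] $d=0$ and $\theta=0$;
\item[(c)] $h$ is quasi-exponential, $d=0$, and $\theta$ is finite and atomless.
\end{enumerate}
In every other case there is a problem without equilibrium in which $A,b,C_j,E$ vanish, $U$ is a box and the cost is uniformly convex. If $d\ge1$, or $\theta$ is infinite, or $\theta$ has an atom, one can also take $Q\ge0$ and $G\ge0$.
\end{theorem}

\begin{theorem}\label{random}
(i) Every problem satisfying (H1) has an equilibrium on some separable basis, which may depend on the problem.

(ii) There is a single separable basis on which all problems satisfying (H1)--(H2) have an equilibrium if and only if $h$ is exponential, or $d=0$ and $\theta$ is finite.
\end{theorem}

We prove Theorem \ref{random}(i) now, and the other assertions at the end of Section 5. The use of the minimax theorem follows the treatment of correlated equilibria by Hart and Schmeidler \cite{HaS}.

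\begin{proof}[\textbf{Proof of Theorem \ref{random}(i)}]
Let $\Omega$ be the natural basis, and let $\mathbb U=L^2(0,T;U)$ with the weak topology, a compact metrizable space. Consider the probability kernels $\mu_\omega(du)$ from $\Omega$ to $\mathbb U$, with the weak$^*$ topology of $L^1(\Omega;C(\mathbb U))^*$. They form a compact convex set. Call $\mu$ \emph{causal} if $\int f\,d\mu_\omega$ is $\mathcal F_t$-measurable whenever $f\in C(\mathbb U)$ depends only on $u|_{[0,t]}$. The causal kernels form a closed convex subset.

Given a causal $\mu$, equip $\Omega\times\mathbb U$ with the measure $\PP(d\omega)\mu_\omega(du)$ and the usual augmentation of $\mathcal F_t\vee\sigma(u|_{[0,t]})$. By causality, this $\sigma$-field is independent of the increments of the noise after $t$. We thus have a separable basis, on which the coordinate $u$ has an admissible version, namely the left derivative of its primitive.

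A \emph{rule} is a process $v$ which, for some partition $(t_k)$ of $[0,T]$, equals $v_k(\omega,u)\in U$ on $(t_k,t_{k+1}]$. Here $v_k$ is $\mathcal F_{t_k}$-measurable in $\omega$, is continuous in $u$, and depends only on $u|_{[0,t_k]}$. The rules form a convex set. Define
\[
F(\mu,v)=\E^\mu\int_0^T\langle R(t)u(t)+\Xi^u(t),v(t)-u(t)\rangle\,dt,
\]
which is affine in each variable. By \eqref{voc} and \eqref{Xi}, $\E\int_0^T\sup_u|\Xi^u(t)|\,dt<\infty$, and almost surely $u\mapsto\Xi^u$ is continuous from $\mathbb U$ into $L^1(0,T)$ with its norm. Hence every term of the time integral is continuous in $u$, except $-\int\langle Ru,u\rangle dt$, which is bounded and upper semicontinuous. So $F$ is upper semicontinuous in $\mu$.

For a given rule, the equation $u=v(\omega,u)$ is solved by recursion over the partition. Its solution is adapted, and the corresponding Dirac kernel is causal and gives $F=0$. By the minimax theorem there is a causal $\mu$ with $F(\mu,v)\ge0$ for all rules. On the basis defined by $\mu$, the rules are dense in $L^2$ among admissible controls: approximate by adapted step processes, approximate their values by functions continuous in $u$, and project on $U$. Therefore $F(\mu,v)\ge0$ for every admissible $v$, which is \eqref{foc}.
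\end{proof}

\section{Equilibrium controls for compound Poisson noise}

In this section $d=0$ and $\lambda<\infty$. Attach to each jump an independent uniform variable $\rho\in[0,1]$. This gives a Poisson measure $N'$ of intensity $ds\,\theta(dz)\,d\rho$. Its augmented filtration defines a separable basis, the \emph{lottery basis}.

\begin{proposition}\label{cp}
Let (H1) hold. The problem has an equilibrium on the lottery basis. In cases (b) and (c) of Theorem \ref{main}, it has one on the natural basis.
\end{proposition}

The proof adapts the set-valued recursion of Abreu, Pearce and Stacchetti \cite{APS} and of \cite{HRR,HS}. The role of the continuation payoff is played by the whole family of adjoint variables.

\begin{proof}
Extend $h$ continuously to $\R$, by its analytic formula if it is quasi-exponential. For $e\in\R^n$, let $h_se$ be the function $t\mapsto h(s-t)e$ on $[0,T]$. Let $K\subset C([0,T];\R^n)$ be the closed convex hull of $\{h_se:s\in[0,T],\,|e|\le1\}$, and let $\|\cdot\|_K$ be its gauge. The set $K$ is compact and symmetric, and $\|My\|_K\le|M|\,\|y\|_K$ for $n\times n$ matrices $M$. On each multiple of $K$ the uniform topology agrees with that of $\mathbb H=L^2(0,T;\R^n)$. If $h$ is quasi-exponential, $K$ is finite-dimensional.

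Write $y[t]$ for the value of $y$ at $t$. Let $\kappa(s,y)$ minimize $\frac12\langle R(s)v,v\rangle+\langle B(s)^\top y[s],v\rangle$ over $v\in U$. This map is continuous when $y$ ranges over a multiple of $K$. Put
\[
A_0=A-\int_ZE\,d\theta,\qquad b_0=b-\int_Zc\,d\theta,\qquad \jmath(s,z,x)=x+E(s,z)x+c(s,z).
\]
Between jumps we shall follow the system
\begin{equation}\label{arc}
\left\{\begin{aligned}
\dot x&=A_0x+B\kappa(s,y)+b_0, & x(t)&=\xi,\\
-\dot y&=(A_0^\top-\lambda)y+h_sQx+\int_Z(I+E)^\top w(s,z)\,\theta(dz),\quad & y(T)&=h_TGx(T).
\end{aligned}\right.
\end{equation}
Let $\V_0(t,\xi)=Ce^{C(T-t)}(1+|\xi|)K$. For a correspondence $\V\subset\V_0$, a \emph{$\V$-arc} from $(t,\xi)$ is a solution $(x,y,w)$ of \eqref{arc} on $[t,T]$ such that
\begin{equation}\label{incl}
w(s,z)\in\overline{\mathrm{co}}\,\V\big(s,\jmath(s,z,x(s))\big)\quad\text{a.e.}
\end{equation}
Let $\mathcal B\V(t,\xi)$ be the set of the values $y(t)$ of these arcs. The operator $\mathcal B$ is monotone.

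\emph{Step 1: bounds.} Since $U$ is bounded, $1+|x(s)|\le C_1(1+|\xi|)$. Since $(1+\ell)^2\in L^1(\theta)$, variation of constants gives, for every $\V_0$-arc,
\[
\|y(t)\|_K\le C_2(1+|\xi|)\Big(1+\int_t^TCe^{C(T-s)}ds\Big)=C_2e^{C(T-t)}(1+|\xi|),
\]
where $C_2$ does not depend on $C$. We take $C=C_2$, so that $\mathcal B\V_0\subset\V_0$.

\emph{Step 2: limits of arcs.} Let $\V^k\subset\V_0$ be a nonincreasing sequence of correspondences with closed graphs and intersection $\V$. Let $(x_k,y_k,w_k)$ be $\V^k$-arcs from $(t_k,\xi_k)\to(t,\xi)$. To the left of $t_k$, extend $x_k,y_k$ as constants and $w_k$ by zero. Along a subsequence, $(x_k,y_k)\to(x,y)$ uniformly by the Arzel\`a--Ascoli theorem, and $w_k\to w$ weakly in $L^2(ds\,d\theta;\mathbb H)$. The limit solves \eqref{arc}.

For fixed $s>t$ and $z$, the sets $\V^k(s,\jmath(s,z,x_k(s)))$ eventually lie in any given neighbourhood of $\V(s,\jmath(s,z,x(s)))$, by compactness. Mazur's lemma then gives \eqref{incl}. Hence $y_k(t_k)\to y(t)\in\mathcal B\V(t,\xi)$. In particular, $\mathcal B$ preserves closedness of the graph.

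\emph{Step 3: a self-generating correspondence.} Suppose that $\V\subset\V_0$ has a closed graph and nonempty values, and fix $(t,\xi)$. Let $\mathcal X$ be the compact convex set of solutions of the first equation in \eqref{arc} when $\kappa$ is replaced by an arbitrary measurable $U$-valued function. Let $\mathcal W$ be the weakly compact convex set of all $w$ with $\|w(s,z)\|_K\le C_3(1+\ell(z))$, where $C_3$ is large.

Given $(x,w)\in\mathcal X\times\mathcal W$, solve the second equation for $y$, and then the first for a new path $x'$. Assign to $(x,w)$ all pairs $(x',w')$ in which $w'$ satisfies \eqref{incl} along $x$. These sets are nonempty and convex, and the graph is closed by the argument of Step 2. A fixed point is a $\V$-arc, so $\mathcal B\V$ has nonempty values.

Thus the correspondences $\mathcal B^k\V_0$ decrease, and they have closed graphs and nonempty compact values. Their intersection, denoted by $\V$ from now on, has the same properties. By Step 2, $\V\subset\mathcal B\V$.

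\emph{Step 4: removing the convex hull.} In any $\V$-arc we can replace $w$ by a function
\[
w(s,z,\rho)\in\V\big(s,\jmath(s,z,x(s))\big),
\]
integrated against $\theta(dz)\,d\rho$ in \eqref{arc}, without changing $(x,y)$. Indeed, a point of the closed convex hull of a compact set is the barycentre of a probability on that set. It is therefore the mean of a Borel map from $[0,1]$ into the set, and we select this map in $L^2(0,1;\mathbb H)$ measurably in $(s,z)$.

In case (c) the new $w$ can be taken independent of $\rho$. For a.e.\ $s$, apply the Lyapunov--Aumann theorem to the finite-dimensional correspondence
\[
z\mapsto\{(e,(I+E(s,z))^\top e):e\in\V(s,\jmath(s,z,x(s)))\},
\]
and select the result in $L^2(\theta;\mathbb H)$ measurably in $s$.

The modified arcs, together with their starting data $(t,\xi,y(t))$, form a closed set when $(x,y)$ carries the uniform topology and $w$ the $L^2$ norm. So we can choose one for each point of the graph of $\V$, in a universally measurable way, and take jointly measurable representatives of $w$.

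\emph{Step 5: the equilibrium.} Start from $(0,x_0,y_0)$ with any $y_0\in\V(0,x_0)$, and let $(X,Y)$ follow the chosen arc. At the first jump $(s,z,\rho)$, set $X(s)=\jmath(s,z,X(s-))$ and $Y(s)=w(s,z,\rho)$. The law of the jump is absolutely continuous with respect to $ds\,\theta(dz)\,d\rho$, so the new point lies almost surely in the graph of $\V$. Restart from it, and continue through the finitely many jumps in $[0,T]$.

Then $X$ solves \eqref{state} with $u(s)=\kappa(s,Y(s))$. Write $w$ for the predictable field given by the current arc. From \eqref{arc} we obtain
\[
dY=-\Big\{A^\top Y+\iint E^\top(w-Y)\,\theta(dz)\,d\rho+h_sQX\Big\}ds+\iint(w-Y(s-))\,\tilde N'(ds,dz,d\rho),
\]
with $Y(T)=h_TGX(T)$. Step 1 bounds $\|Y\|_K$ by a multiple of $1+|X|$, and $\|w\|_K$ by a multiple of $(1+\ell(z))(1+|X(s-)|)$. Hence $p(s;t)=-Y(s)[t]$ is a square integrable solution of \eqref{adj}, with $N'$ in place of $N$. It follows that $B(t)^\top Y(t)[t]=\E^t\Xi^u(t)$, which gives \eqref{foc}. In cases (b) and (c) the construction does not use the lotteries.
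\end{proof}

\section{Problems without equilibrium controls}

Throughout this section $h$ is not exponential. We let groups of players carry out computations, an idea familiar from the complexity theory of Nash equilibria \cite{DGP}. The difficulty here is that all players have the same quadratic cost, up to discounting.

\subsection{Circuits}

Let $0<S<T$. A \emph{circuit} consists of continuous matrix functions $\mathsf B$, $\Gamma$, $Q_0$ on $[0,S]$, of sizes $k\times m$, $m\times k$, $k\times k$, and of a random vector
\[
\Lambda=\Lambda_0+\sum_j\int_0^S\sigma_j(s)\,dW^j(s)+\int_0^S\!\!\int_Zc(s,z)\,\tilde N(ds,dz),\qquad\Lambda_0\in\R^k .
\]
The matrix $Q_0$ is symmetric, the integrands are as in (H1), and all these functions vanish at time $S$. A \emph{solution} is a progressive $[0,1]^m$-valued process $u$ such that, with $y(s)=\int_0^s\mathsf Bu\,dr$ and $Y=\Lambda+y(S)$,
\begin{equation}\label{circ}
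u(t)=\Pi\Big(\Gamma(t)\E^tY-\frac{\mathsf B(t)^\top}{h(T-t)}\,\E^t\!\int_t^Sh(s-t)Q_0(s)y(s)\,ds\Big)\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
We take $Q_0=0$ except in Subsection 5.5. The following proposition is proved in Appendix A.2.

\begin{proposition}\label{real}
For each $S>0$ there is $T>S$ with the following property. Consider a circuit with $\sup|Q_0|$ below a positive threshold, which depends on $h,T,\mathsf B$ but not on $\Gamma$. Then there is a problem satisfying (H1), with horizon $T$, such that on every basis the first $m$ components of any equilibrium solve the circuit. In this problem $A,b,C_j,E$ vanish, $U$ is a box and the cost is uniformly convex. If $Q_0=0$, then $Q\ge0$ and $G\ge0$.
\end{proposition}

It is therefore enough to find circuits without solution. We call the components of $Y$ \emph{registers} and those of $u$ \emph{gates}. Some registers are \emph{inputs}, that is, components of $\Lambda$, and the constant $1$ is one of them. Each of the others is a finite sum of terms
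\begin{equation}\label{instr}
\int_I\beta(t)\,\Pi\big(\gamma(t)\cdot\E^tY\big)\,dt,
\end{equation}
where $I$ is an interval ending before $S$, the functions $\beta,\gamma$ are continuous, and $\beta$ vanishes outside $I$. Each term uses a gate of its own. Its \emph{weight} $\beta$ is an entry of $\mathsf B$, and $\gamma$, cut off near $S$, is a row of $\Gamma$. The term is known at the end of $I$. If the registers that it reads are known at the start of $I$, the conditional expectation disappears, and the next lemma computes any smooth function of them. See Appendix A.3 for the proof.

\begin{lemma}\label{smooth}
Let $f$ be $C^\infty$ near $[-1,1]^k$, and let $I$ be a bounded open interval. There are continuous $\beta,\gamma$, with $\beta=0$ outside $I$, such that $f(x)=\int_I\beta(t)\Pi(\gamma(t)\cdot(1,x))\,dt$ on $[-1,1]^k$.
\end{lemma}

Fix $\delta>0$ with $8\delta\le S$, and let $I_j=(j\delta,(j+1)\delta)$. Let $\beta_j$ be a continuous probability density that is positive exactly on $I_j$, and write $\Av_j[f]=\int\beta_j(t)f(t)\,dt$. The function
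\[
\Sigma(x)=\Av_3\big[\sat((t-3\delta)x)\big]
\]
is odd and of class $C^1$, with $|\Sigma|\le1$ and $\Sigma'>0$. Let $\chi$ be the symmetric tent function of height one on $I_2$.

\subsection{A loop without solution}

Let $L$ be an input and $H$ an event, both determined by the noise in $I_2$. Assume that the measure $\PP(H\cap\{L\in\cdot\})$ is absolutely continuous. Compute the register $\zeta=\Sigma(L)$ during $I_3$, and put
\[
\mathsf s_\nu=\sgn\sin(\nu\zeta),\qquad\nu>0 .
\]
Then $|\mathsf s_\nu|=1$ a.s.\ on $H$, also when $\nu$ is a $\G_\delta$-measurable random variable. By the Riemann--Lebesgue lemma for periodic functions of mean zero,
\begin{equation}\label{RL}
\E[V\mathsf s_\nu1_H]\to0\quad\text{as }\nu\to\infty,\quad\text{for every bounded }V .
\end{equation}

A \emph{test} is a part of a circuit that computes a register $D\in[0,1]$ from the inputs and from a $\G_{6\delta}$-measurable register $a\in[-1,1]$, and that has two properties.
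\begin{enumerate}
\item[\textbf{(D1)}] Whatever $a$ is, $D$ is not almost surely zero.
\item[\textbf{(D2)}] There is a Borel function $e\geq0$, with $e(\nu)\to0$ as $\nu\to\infty$, for which the following holds. If $\mathcal A\in\G_\delta$, if $\nu>0$ is $\G_\delta$-measurable, and if $a=\mathsf s_\nu$ on $\mathcal A\cap H$, then $\E[D1_{\mathcal A}]\le\E[e(\nu)1_{\mathcal A}]$.
\end{enumerate}
So a test can be passed approximately by fast oscillation, but never exactly.

\begin{lemma}\label{loop}
If there is a test on a given basis, then there is a circuit without solution on that basis.
\end{lemma}

\begin{proof}
Choose a smooth positive function $\nu(x)$ on $(0,\infty)$ with $e(\nu(x))\le x/2$. Let $(\phi_j)$ be a locally finite smooth partition of unity on $(0,\infty)$ with compact supports, and set
\[
\phi(x,x')=\sum_j\epsilon_j\phi_j(x)\sin(\nu(x)x').
\]
Here $\epsilon_j>0$ is so small that the $j$th term, extended by zero, has $C^j$ norm at most $2^{-j}$ on $\R\times[-2,2]$. Then $\phi$ is smooth there, and for $x>0$ it has the sign of $\sin(\nu(x)x')$. Complete the test by the registers
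\[
\varrho=\Av_0[\Pi(\E^tD)],\qquad\varphi=\phi(\varrho,\zeta),\qquad a=\Av_5[\sat(\E^ta+\varphi)],
\]
where $\varphi$ is computed during $I_4$ by Lemma \ref{smooth}. Suppose that this circuit has a solution.

On the event $\{\varphi>0\}\in\G_{5\delta}$ we have $\sat(\E^ta+\varphi)\ge\E^ta$, with equality only if both sides equal $1$. After applying $\Av_5$, the two sides have the same expectation over this event. Hence $a=1$ on $\{\varphi>0\}$, and likewise $a=-1$ on $\{\varphi<0\}$. So $a=\mathsf s_{\nu(\varrho)}$ on $\mathcal A\cap H$, where $\mathcal A=\{\varrho>0\}\in\G_\delta$.

Next, $\E\varrho=\E D$. For a.e.\ $t\in I_0$ we have $\{\varrho=0\}\subset\{\E^tD=0\}\subset\{D=0\}$ up to null sets. Now (D2) gives
\[
\E D=\E[D1_{\mathcal A}]\le\tfrac12\E\varrho=\tfrac12\E D .
\]
Thus $D=0$ a.s., contrary to (D1).
\end{proof}

\subsection{Brownian noise or infinitely many jumps}

\begin{lemma}\label{t1}
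If $d\ge1$ or $\lambda=\infty$, then on every separable basis there is a test with $Q_0=0$.
\end{lemma}

\begin{proof}
The spaces $L^2(\G_t)\ominus L^2(\G_{t-})$ are mutually orthogonal, so only countably many of them are nonzero. Choose $\delta$ with $\G_{3\delta-}=\G_{3\delta}$, and let $S=8\delta$ and $H=\Omega$. Take $L=\int\chi\,dW^1$ if $d\ge1$, and $L=\iint\chi(s)(|z|\wedge1)\,\tilde N(ds,dz)$ otherwise.

For $t<3\delta$, the variable $L-\E^tL$ is independent of $\G_t$ and has a density. This is clear in the Gaussian case. In the other case, consider the jumps in $I_2\cap(t,\infty)$ with $|z|>\epsilon$. Given their number, their marks and the smaller jumps, their times are independent and uniform. So the law is absolutely continuous on the event that there is such a jump, and the probability of this event tends to $1$ as $\epsilon\to0$. Define
\[
D=\tfrac12\Av_2\big[|\E^ta|\big]+\tfrac12\Av_3\big[1-|\E^ta|\big].
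\]

If $D=0$ a.s., martingale convergence gives $\E[a\mid\G_{3\delta-}]=0$ and $|\E[a\mid\G_{3\delta}]|=1$, which is impossible. This proves (D1).

In the situation of (D2), the second term of $D$ vanishes on $\mathcal A$. For $t\in I_2$ we have $\E^ta=F_t(\nu,\E^tL)$ on $\mathcal A$, where
\[
F_t(\nu,l)=\E\sgn\sin\big(\nu\Sigma(l+L-\E^tL)\big)\longrightarrow0\quad(\nu\to\infty).
\]
Since $\E^tL$ is independent of $\G_\delta$, (D2) holds with $e(\nu)=\Av_2[\E|F_t(\nu,\E^tL)|]$.
\end{proof}

In the next two subsections $d=0$, $0<\lambda<\infty$, and the basis is the natural one. Integrals of bounded continuous functions against $N$ are then inputs. We take
\[
L=\iint\chi(s)\,N(ds,dz),\qquad H=\{N(I_2\times Z)\ge1\}=\{\zeta>0\}.
\]
The required absolute continuity again follows from the uniform law of the jump times.

\subsection{Jump laws with an atom}

\begin{lemma}\label{t2}
If $\theta(\{z_0\})=\lambda p>0$ for some $z_0$, then there is a test with $Q_0=0$.
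\end{lemma}

\begin{proof}
Let $S=8\delta$ with $\lambda S\le p/8$. Choose a continuous $c:Z\to[0,1]$ with $c(z_0)=1$ and $\int_{z\ne z_0}c\,d\theta\le\lambda p/8$. During $I_3$ compute
\[
\eta=\Pi\Big(\iint\chi(s)c(z)\,N(ds,dz)\Big),
\]
which vanishes off $H$. During $I_6$ compute $a_1=a\eta$ and $a_2=(1-a^2)\eta$.

Add an input $\iint\chi_0(s)\,N(ds,dz)$, where $\chi_0$ is continuous, equals $1$ on $[0,3\delta]$ and vanishes at $S$. For $t\in I_2$, its conditional expectation differs from $N_t=N([0,t]\times Z)$ by a continuous deterministic function. So we may define
\[
D=\tfrac12\Av_2\big[\Pi(\E^ta_1-N_t)+\Pi(-\E^ta_1-N_t)\big]+\tfrac12a_2
=\tfrac12\Av_2\big[|\E^ta_1|1_{\{N_t=0\}}\big]+\tfrac12a_2 .
\]
In the situation of (D2), $a_2=0$ and $a_1=\eta\mathsf s_\nu$ on $\mathcal A$. By \eqref{RL}, (D2) holds with $e(\nu)=\Av_2\big[|\E[\eta\mathsf s_\nu\mid N_t=0]|\big]$.

Suppose that $D=0$ a.s., and let $\tau$ be the first jump time. Then $\E[a_11_{\{\tau>t\}}]=0$ on $I_2$. Hence $\E[a_1f(\tau)]=0$ for every bounded Borel $f$ that vanishes outside $I_2$. Let $I'=\{\chi\ge1/2\}$. Let $H_1$ be the event that $[0,S]$ contains exactly one jump, with time in $I'$ and mark $z_0$. On $H_1$ the history is determined by $\tau$, so $a=g(\tau)$ there, for a Borel $g$ with $|g|\le1$. Since $a_2=0$, we have $a_1g(\tau)=\eta\ge1/2$ on $H_1$. On $\{\tau\in I'\}\setminus H_1$, either there is a second jump before $S$, or the only mark is some $z\neq z_0$ and $|a_1|\le c(z)$. Therefore
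\[
0=\E[a_1g(\tau)1_{\{\tau\in I'\}}]\ge\PP(\tau\in I')\Big(\frac p2e^{-\lambda S}-\lambda S-\frac p8\Big)>0 .
\]
This contradiction proves (D1).
\end{proof}

\subsection{Discount functions that are not quasi-exponential}

When $\theta$ is atomless, Proposition \ref{cp} shows that a test must use more about $h$ than the fact that it is not exponential. We use the operator
\[
\mathcal H\psi(t)=\int h(s-t)\psi(s)\,ds,\qquad t\in I_1,
\]
and the following lemma, proved in Appendix A.4.

\begin{lemma}\label{hankel}
Suppose that $h$ is not quasi-exponential. For every small $\delta$ there are $s^*>8\delta$ and functions $\psi_j\in C_c^\infty$, $j\ge1$, such that:
\begin{enumerate}
\item[(i)] their supports are disjoint, lie in $\{0<|s-s^*|<\delta\}$ and shrink to $s^*$;
\item[(ii)] $\|\psi_j\|_{C^1}\le4^{-j}$;
\item[(iii)] if $(c_j)$ is bounded and $\sum_jc_j\mathcal H\psi_j=0$ on $I_1$, then all $c_j$ vanish.
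\end{enumerate}
\end{lemma}

\begin{lemma}\label{t3}
If $h$ is not quasi-exponential, then there is a test. Its matrix $Q_0$ can be made arbitrarily small by changing only $Q_0$ and $\Gamma$, with the same function $e$ in (D2).
\end{lemma}

\begin{proof}
Take $\delta$ as in Lemma \ref{hankel} with $6\lambda\delta<\log2$. Let $S=s^*+2\delta$, and take $T$ from Proposition \ref{real}. During $I_3$ compute
\[
\boldsymbol\zeta=\Big(\zeta,\ \Sigma\big({\textstyle\iint}s\chi(s)\,N(ds,dz)\big),\ \Sigma\big({\textstyle\iint}\chi(s)\arctan z\,N(ds,dz)\big)\Big).
\]
If $I_2$ contains exactly one jump, $\boldsymbol\zeta$ determines its time and its mark. During $I_6$ compute $a_1=a\zeta$ and $a_2=(1-a^2)\zeta$. Let $(\gamma_j)$ be dense in the unit ball of the $\ell^1$ norm of $\R^5$, and put
\[
V_j=\big(\gamma_j\cdot(1,\boldsymbol\zeta,a_1)\big)^+-\big(\gamma_j\cdot(1,\boldsymbol\zeta,-a_1)\big)^+\in[-1,1].
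\]

Introduce two \emph{writing} gates. On the support of $\psi_j$ their arguments are $j^{-1}\gamma_j\cdot(1,\boldsymbol\zeta,\pm a_1)$, and they feed a register $y_{\rm w}$ with the weights $\pm j\psi_j'$. Elsewhere the weights are zero. By (i) and (ii), the weights are continuous and the coefficients of the arguments have continuous extensions. The running value of this register is
\begin{equation}\label{run}
y_{\rm w}(s)=\sum_j\psi_j(s)V_j .
\end{equation}
Introduce also two \emph{reading} gates $u_\pm$, with zero rows in $\Gamma$, and the registers
\[
y_{\rm r}=\Av_1[u_+-u_-],\qquad D=\tfrac12\Av_1[u_++u_-]+\tfrac12a_2 .
\]
Define $Q_0$ by $\langle Q_0(s)y,y\rangle=2q_0\,q(s)\,y_{\rm r}y_{\rm w}$. Here $0<q_0\le1$, and $q$ is continuous, is supported in $(7\delta,S)$, and equals $1$ for $|s-s^*|\le\delta$.

The last term of \eqref{circ} affects only these four gates. For a writing gate it is a continuous deterministic multiple of the register $y_{\rm r}$, which is already known. We cancel it by an entry of $\Gamma$, so that \eqref{run} remains valid. For the reading gates, \eqref{circ} then gives, for $t\in I_1$,
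\begin{equation}\label{read}
u_+(t)+u_-(t)=1\wedge\Big(\frac{q_0\beta_1(t)}{h(T-t)}\Big|\sum_j\mathcal H\psi_j(t)\,\E^tV_j\Big|\Big).
\end{equation}

Let $V_j^0$ be the value of $V_j$ for $a=1$. It depends only on the noise in $I_2$ and vanishes off $H$. In the situation of (D2), $a_2=0$ and $V_j=\mathsf s_\nu V_j^0$ on $\mathcal A$. By \eqref{read} and independence, (D2) holds with
\[
e(\nu)=C\sum_j4^{-j}\,\big|\E[\mathsf s_\nu V_j^0]\big|,
\]
where $C$ does not depend on $q_0$. This function tends to zero by \eqref{RL}.

Suppose that $D=0$ a.s. The sum in \eqref{read} then vanishes a.e., and taking expectations gives $\sum_j\E[V_j]\,\mathcal H\psi_j=0$ on $I_1$. By (iii), $\E V_j=0$ for all $j$. By density and homogeneity, the positive part of every affine function has the same mean at $(\boldsymbol\zeta,a_1)$ and at $(\boldsymbol\zeta,-a_1)$. So these two vectors have the same one-dimensional projections in law, and hence the same law. It follows that $\E[a_1\mid\boldsymbol\zeta]=0$, that is, $\E[a1_H\mid\boldsymbol\zeta]=0$.

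Let $H_1\subset H$ be the event that $[0,6\delta]$ contains exactly one jump and that it lies in $I_2$. On $H_1$ we have $a=g(\boldsymbol\zeta)$ for a Borel $g$ with $|g|\le1$. Also $a^2=1$ on $H$, because $a_2=0$. Therefore
\[
0=\E[a\,g(\boldsymbol\zeta)1_H]\ge2\PP(H_1)-\PP(H)\ge\lambda\delta\,(2e^{-6\lambda\delta}-1)>0 .
\]
This contradiction proves (D1).
\end{proof}

We can now complete the proofs of the main results.

\begin{proof}[\textbf{Proof of Theorems \ref{main} and \ref{random}(ii)}]
Let $h$ be exponential. On the natural basis, $J(0,x_0,\cdot)$ is convex and continuous on a bounded closed convex subset of a Hilbert space, so it has a minimizer $u$. Since $h(s)=h(t)h(s-t)$, the first order condition reads
\[
\E\int_0^Th(t)\langle R(t)u(t)+\E^t\Xi^u(t),v(t)-u(t)\rangle\,dt\ge0
\]
for all admissible $v$, which is \eqref{foc}. The other existence assertions are contained in Proposition \ref{cp}.

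Now let $h$ be non-exponential. If $d\ge1$ or $\lambda=\infty$, then Lemmas \ref{t1} and \ref{loop} and Proposition \ref{real} give a problem without equilibrium on any prescribed separable basis. This finishes Theorem \ref{random}(ii), and it covers the natural basis.

It remains to consider $d=0$ and $0<\lambda<\infty$ when (c) fails. If $\theta$ has an atom, we use Lemma \ref{t2} in the same way. Otherwise $h$ is not quasi-exponential, and we use Lemma \ref{t3}. The matrix $\mathsf B$ of the completed circuit does not depend on $q_0$, because $e$ does not. So $q_0$ can be chosen small enough for Proposition \ref{real} to apply. This is the only case in which $Q_0\neq0$.
\end{proof}

\section{Some applications}

\subsection{Hyperbolic discounting}

The function $h(\tau)=(1+k\tau)^{-\alpha}$, with $k,\alpha>0$, has no entire extension, so it is not quasi-exponential.

\begin{corollary}
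For this $h$ and any noise with $d\ge1$ or $\theta\neq0$, there is a uniformly convex problem with additive noise and box constraints that has no equilibrium on the natural basis.
\end{corollary}

\subsection{Pseudo-exponential discounting}

Ekeland and Pirvu \cite{EP} use the quasi-exponential functions $\alpha e^{-\rho_1\tau}+(1-\alpha)e^{-\rho_2\tau}$ and $(1+k\tau)e^{-\rho\tau}$. Take $0<\alpha<1$, $\rho_1\ne\rho_2$ and $k>0$.

\begin{corollary}
For these $h$, every problem satisfying (H1) has an equilibrium on the natural basis if $d=0$ and $\theta$ is finite with a density. Existence fails for some problem with $Q,G\ge0$ if the noise is a Brownian motion, a standard Poisson process, or the jump measure of a variance gamma process.
\end{corollary}

A hyperbolic discount function is a uniform limit of finite mixtures of exponentials. So, for nonzero atomless compound Poisson noise, existence is guaranteed along such an approximation and the guarantee is lost in the limit.

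\bigskip
\noindent{\Large Conclusion and future work.} \textit{For convex LQ problems with bounded drift controls, we have determined when the discount function and the noise guarantee an open-loop equilibrium, and when a fixed public randomization does. We do not know whether the example of Subsection 5.5 can have $Q\ge0$ for every $h$ concerned. We also leave open the smallest state dimension in which existence fails, and whether it can fail on an open set of coefficients.}

\section{Appendix: Additional proofs}

\noindent\textbf{A.1. Proof of Lemma \ref{mp}.} Let $\mathsf H(t,v)$ be the function minimized in \eqref{foc}. For an admissible $v$, put $g(r)=\mathsf H(r,v(r))-\mathsf H(r,u(r))$. By \eqref{voc}, the spike changes the state by $\int_t^{s\wedge(t+\varepsilon)}\Phi(s,r)B(r)(v-u)(r)\,dr$, whose conditional second moment is $O(\varepsilon^2)$. Expand the cost and use Fubini's theorem. For $r\in[t,t+\varepsilon]$, replace $h(s-t)$ by $h(s-r)$ and $h(r-t)$ by $1$. By the uniform continuity of $h$ on $[0,T]$ and the Cauchy--Schwarz inequality, the change of cost is
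\[
\E^t\int_t^{t+\varepsilon}g(r)\,dr+o(\varepsilon)\,(1+|X^u(t)|),
\]
where the $o(\varepsilon)$ has a deterministic bound. If \eqref{foc} holds, then $g\ge0$ and $u$ is an equilibrium.

Conversely, let $u$ be an equilibrium, and let $v(r)$ minimize $\mathsf H(r,\cdot)$. Then $g\le0$, so $k\,\E^t\int_t^{t+1/k}(|g|\wedge1)\,dr\to0$ a.s.\ for every $t$. Bounded convergence and Lebesgue's differentiation theorem give $\E[|g(t)|\wedge1]=0$ for a.e.\ $t$. The minimizer is unique, so \eqref{foc} holds.\qed

\medskip
\noindent\textbf{A.2. Proof of Proposition \ref{real}.} We add two groups of players who act after time $S$. Their reaction turns the symmetric terminal weight into the non-symmetric coupling in \eqref{circ}.

\emph{Step 1: a $2\times2$ matrix.} There are $S<t_1<t_2<s_1<s_2$ with $\det(h(s_l-t_i))_{i,l}\ne0$. Otherwise $h(x+\tau)h(x+\tau')=h(x+\tau+\tau')h(x)$ for all $x,\tau,\tau'>0$, and letting $x\to0$ shows that $h$ is exponential. Put $T=s_2+1$, $g(t,s)=h(s-t)/h(T-t)$ and $g_{il}=g(t_i,s_l)$.

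For symmetric $2\times2$ matrices $Q^1,Q^2$, let $P_{ij}=\sum_lg_{il}Q^l_{ij}$. The choice
\[
Q^1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Q^2=\begin{pmatrix}1&\alpha\\\alpha&\alpha^2\end{pmatrix}
\]
gives $\det P=(\alpha-1)(\alpha g_{11}g_{22}-g_{12}g_{21})$. Since $\det(g_{il})\ne0$, this is negative for some $\alpha>0$. Adding a small multiple of the identity, we make $Q^1,Q^2$ positive definite and keep $\det P<0$.

The entries of $P$ are positive, and $P$ has a negative eigenvalue $-r_0$. The matrix $P^*=P+r_0I+\operatorname{diag}(1,0)$ has determinant $P_{22}+r_0>0$. With $\varpi_1=P_{21}$ and $\varpi_2=P_{12}$, it follows that
\begin{equation}\label{pd}
\operatorname{diag}(\varpi_1,\varpi_2)P^*\quad\text{is symmetric and positive definite.}
\end{equation}

\emph{Step 2: the problem.} Let $\chi_i$ and $\vartheta_l$ be continuous probability densities with small disjoint supports in $(S,T)$, around $t_i$ and $s_l$ respectively. Put
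\[
\bar g_{il}=\iint\chi_i(t)g(t,s)\vartheta_l(s)\,ds\,dt,\qquad\bar P_{ij}=\sum_l\bar g_{il}Q^l_{ij}.
\]
For small supports, $\bar g$ is invertible and $\bar P$ has a negative eigenvalue $-r$ close to $-r_0$. Put $\gamma=\bar P_{21}/(r+\bar P_{22})>0$, so that $r+\bar P_{11}=\gamma\bar P_{12}$. Choose $\alpha_1,\alpha_2$ with $\sum_l\bar g_{1l}\alpha_l=1$ and $\sum_l\bar g_{2l}\alpha_l=0$. Define $M$ on $\R^{2k}$ by $M(y,y')=(-y,-y-y')$. For small $\epsilon>0$, set
\[
\Delta=-\frac\epsilon\gamma M(I-\epsilon M)^{-1},\qquad
\mathbf Q^l=\begin{pmatrix}Q^l_{11}I&Q^l_{12}I+\alpha_l\Delta\\Q^l_{12}I+\alpha_l\Delta^\top&Q^l_{22}I\end{pmatrix}>0 .
\]

Extend the data of the circuit by zero after $S$. The control is $(u,v_1,v_2)\in[0,1]^m\times[-\bar v,\bar v]^{4k}$, with $\bar v$ to be chosen. The state consists of the process $\Lambda(s)=\E^s\Lambda$, of $\bar y=(y,y')$ and of $w=(w_1,w_2)$, where
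\[
\dot y=\mathsf Bu,\qquad\dot y'=\Gamma^\top u,\qquad\dot w_i=\sqrt{\chi_i}\,v_i,\qquad\bar y(0)=0,\quad w(0)=0 .
\]
The quadratic forms of $R(s)$, $Q(s)$ and $G$ are, in this order,
\begin{gather*}
h(T-s)\big(\epsilon|u|^2+r|v_1|^2+r|v_2|^2\big),\qquad
\sum_l\vartheta_l(s)\langle\mathbf Q^lw,w\rangle+\epsilon\langle Q_0(s)y,y\rangle,\\
|\bar y+w_1|^2+\epsilon|y|^2+\epsilon|y'-\Lambda|^2 .
\end{gather*}
Only the term with $Q_0$ can be negative. Its part that is quadratic in $u$ is bounded in absolute value by $\epsilon\,C(h,T,\mathsf B)\sup|Q_0|\int_t^T|u|^2ds$. So the cost is uniformly convex when $\sup|Q_0|$ is below a threshold of the stated kind.

\emph{Step 3: the late players.} Consider an equilibrium, and write $\bar y,w$ for the terminal values. The vector $\bar y$ is $\G_S$-measurable, with a bound that does not depend on $\bar v$. By Lemma \ref{mp}, $v=(v_1,v_2)$ satisfies $\langle F_i(v)(t),v'-v_i(t)\rangle\ge0$ for all $v'$ in the box, where
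\begin{align*}
F_i(v)(t)&=rv_i(t)+\sqrt{\chi_i(t)}\;\E^t\Big[\sum_j\mathbf P_{ij}(t)w_j+1_{\{i=1\}}(\bar y+w_1)\Big],\\
\mathbf P_{ij}(t)&=\sum_l\Big(\int g(t,s)\vartheta_l(s)\,ds\Big)\mathbf Q^l_{ij}.
\end{align*}

For given $\bar y$, this variational inequality has at most one adapted solution. Indeed, let $\tilde v,\tilde w$ be the differences of two solutions. Adding the two inequalities and integrating gives
\[
0\ge\E\sum_i\varpi_i\Big(r\|\tilde v_i\|_{L^2}^2+\int\sqrt{\chi_i}\,\Big\langle\sum_j\mathbf P_{ij}(t)\tilde w_j+1_{\{i=1\}}\tilde w_1,\ \tilde v_i(t)\Big\rangle dt\Big).
\]
If $r$ and $\mathbf P_{ij}(t)$ are replaced by $r_0$ and $P_{ij}I$, the expression under $\E$ becomes
\[
\sum_i\varpi_ir_0\big(\|\tilde v_i\|_{L^2}^2-|\tilde w_i|^2\big)+\sum_{i,j}\varpi_iP^*_{ij}\langle\tilde w_j,\tilde w_i\rangle .
\]
By \eqref{pd} and $|\tilde w_i|\le\|\tilde v_i\|_{L^2}$, this is at least $c_0\|\tilde v\|^2_{L^2}$, where $c_0>0$ depends only on $P$. The replacement causes an error of at most $\frac12c_0\|\tilde v\|_{L^2}^2$ when the supports, and then $\epsilon$, are small enough. Hence $\tilde v=0$.

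To exhibit the solution, set $w_1=-(I-\epsilon M)\bar y$ and $w_2=-\gamma w_1$, and define $v_i$ by $F_i=0$. The choices of Step 2 give
\[
(r+\bar P_{11})w_1+(\bar P_{12}I+\Delta)w_2+\bar y+w_1=0,\qquad\bar P_{21}w_1+(r+\bar P_{22})w_2=0 .
\]
These identities say that $\int\sqrt{\chi_i}\,v_i\,dt=w_i$, as required. This $v$ is adapted and bounded, so it lies in the box when $\bar v$ is large. Consequently $\bar y+w_1=\epsilon M\bar y$ in every equilibrium.

\emph{Step 4: the early players.} By Step 3, the $\bar y$ component of $GX(T)$ is
\[
\epsilon M\bar y+\epsilon(y,y'-\Lambda)=\epsilon(0,-Y).
\]
Since $\Phi=I$, the $u$ component of \eqref{Xi} is, for $t\le S$,
\[
-\epsilon h(T-t)\Gamma(t)Y+\epsilon\,\mathsf B(t)^\top\int_t^Sh(s-t)Q_0(s)y(s)\,ds .
\]
The weight of $u$ is $\epsilon h(T-t)I$ and its constraint is $[0,1]^m$. Hence \eqref{foc} gives \eqref{circ}.\qed

\medskip
\noindent\textbf{A.3. Proof of Lemma \ref{smooth}.} We use the Fourier method for ridge functions, as in Barron \cite{Ba}. On the cube, $f$ agrees with a smooth $2\pi$-periodic function. So $f(x)=\sum_{j\ge1}c_j\cos(n_j\cdot x+\vartheta_j)$, where $(n_j)$ lists $\mathbb Z^k$ by increasing norm and $c_j$ decays faster than any power of $j$.

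Let $m_j=1+|n_j|_1$, and let $f_j(p)$ be $\cos(m_jp+\vartheta_j)$ times a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Then $|f_j''|\le Cm_j^2$, and on the cube
\[
\cos(n_j\cdot x+\vartheta_j)=\int_{-2}^2f_j''(p)\Big(\frac{n_j\cdot x}{m_j}-p\Big)^+dp .
\]
Choose disjoint closed intervals $J_j\subset I$, of length proportional to $j^{-2}$, that converge to one point. Let $p_j:J_j\to[-2,2]$ be the increasing affine bijection. On $J_j$ put
\[
\gamma(t)\cdot(1,x)=\frac1{3j}\Big(\frac{n_j\cdot x}{m_j}-p_j(t)\Big),\qquad\beta(t)=3j\,c_j\,p_j'\,f_j''(p_j(t)),
\]
and let $\beta=0$ elsewhere. The argument is at most $1$, so $\Pi$ acts as the positive part and the formula of the lemma holds. Both $\beta$ and $\gamma$ tend to zero uniformly on $J_j$ as $j\to\infty$, and $\beta$ vanishes at the ends of each $J_j$. So $\beta$ is continuous and $\gamma$ has a continuous extension.\qed

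\medskip
\noindent\textbf{A.4. Proof of Lemma \ref{hankel}.} If $h$ were an exponential polynomial near each point of $(0,\infty)$, it would be quasi-exponential by analytic continuation. So there is $\tau_0>0$ such that $h$ is not an exponential polynomial on any neighbourhood of $\tau_0$. Let $7\delta<\tau_0$ and $s^*=\tau_0+3\delta/2$.

We claim that $V=\mathcal H\big(C_c^\infty(\{0<|s-s^*|<r\})\big)$ has infinite dimension for each $r\in(0,\delta)$. Suppose that its dimension is $k<\infty$. Then $V$ is closed in the uniform norm, and by density in $L^1$ it contains $\mathcal H\psi$ for all $\psi\in C_c^\infty(s^*-r,s^*+r)$. Since $(\mathcal H\psi)'=\mathcal H\psi'$, each $\mathcal H\psi$ solves a linear differential equation of order at most $k$ whose constant coefficients form a unit vector. Let $\psi$ run through mollifiers at $s^*$, and take a convergent subsequence of these vectors. Then $t\mapsto h(s^*-t)$ solves such an equation on $I_1$ in the sense of distributions. So $h$ is an exponential polynomial on $(\tau_0-\delta/2,\tau_0+\delta/2)$, a contradiction.

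By the claim, we can choose inductively functions $\psi_j^0$ satisfying (i), with $\|\psi_j^0\|_{C^1}\le1$, such that the functions $f_j=\mathcal H\psi_j^0$ are linearly independent and $\|f_j\|_\infty\le1$. Take constants $1\le\kappa_1\le\kappa_2\le\cdots$ with
\[
\max_{i\le j}|x_i|\le\kappa_j\Big\|\sum_{i\le j}x_if_i\Big\|_\infty\quad\text{for all }x\in\R^j .
\]
Put $\epsilon_j=4^{-j}/\kappa_j$ and $\psi_j=\epsilon_j\psi_j^0$, so that (ii) holds. If $|c_j|\le1$ and $\sum_jc_j\epsilon_jf_j=0$, then for all $j\ge i$,
\[
|c_i|\epsilon_i\le\kappa_j\sum_{l>j}\epsilon_l\le4^{-j}.
\]
Letting $j\to\infty$ proves (iii).\qed

\end{document}
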